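# Sparse Principal Component Analysis for Lattice Time Series: The Minimax Cost of Serial Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the leading eigenvector of the covariance matrix of a stationary Gaussian VAR(1) series of length $T$, whose coordinates lie on a $D$-dimensional grid. The covariance is well conditioned, with eigengap $\theta$ and an $s$-sparse leading eigenvector. The transition matrix has spectral norm at most $1-1/h$ and a fixed interaction range $b\ge2$. If the noise covariance also has range $b$, we show that the minimax squared error is $\min\{1,h\min(s,R)/(T\theta^2)\}$ up to logarithmic factors, where $R=\sqrt h$, $h/\log h$ and $h$ for $D=1$, $D=2$ and $D\ge3$. The rate is sharp up to constants when $s\ge R$ and $T\theta^2$ exceeds $hR$ by a squared logarithm. Hence sparse PCA that treats the data as independent is nearly minimax for $s\le R$, but its rate can be improved by a factor $s/R$ for larger $s$. If the noise covariance is unrestricted (and $b\ge16$ when $D=1$), the rate is $\min\{1,(s+h\min(s,h))/(T\theta^2)\}$, up to logarithmic factors, for every $D$.

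## 1 Introduction

This paper concerns the limits of sparse principal component analysis (PCA) for the stationary vector autoregression

$$X_{t+1}=AX_t+Z_t,\qquad Z_t\overset{\text{i.i.d.}}{\sim}N_d(0,\Psi),\qquad t=1,\dots,T. \tag{1.1}$$

The target is the leading eigenvector $u_1$ of $\Sigma=\operatorname{Var}(X_t)$. Suppose that $u_1$ is $s$-sparse, that $\Sigma$ is well conditioned with eigengap $\theta$, and that $\|A\|\le1-1/h$.

Wang, Han and Liu (2013a) apply sparse PCA to such data without modelling $A$, and state a squared error of order $hs\log d/(T\theta^2)$. Thus each of the $s$ loadings pays the dependence factor $h$. Simulations in their longer paper (2013b) suggest that this factor is sharp for their estimator. They also suggest that the rate is shaped by how the structures of $A$ and $\Psi$ interact.

We determine this interaction for the structure natural to their brain imaging example, in which the coordinates lie on a $D$-dimensional grid and only nearby sites interact. When both $A$ and $\Psi$ are local, the minimax risk, truncated at one and up to logarithmic factors, is

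$$\frac{h\min(s,R)}{T\theta^2},\qquad R=\begin{cases}\sqrt h,&D=1,\\ h/\log h,&D=2,\\ h,&D\ge3.\end{cases} \tag{1.2}$$

Here $R$ is the order of the number of distinct sites visited by a simple random walk in $h$ steps (Dvoretzky and Erdős, 1951). So at most $R$ loadings need pay the factor $h$, and the worst-case cost is $h^{3/2}$, $h^2/\log h$ or $h^2$ according to the dimension. Locality of $A$ alone does not give the exponent $3/2$. We construct banded transition matrices on the line, with nonlocal noise, whose cost is at least of order $h^2/\log^5h$.

Minimax rates for independent data are given by Vu and Lei (2012) and Cai, Ma and Wu (2013). Later upper bounds for dependent data include those of Wang, Lu and Liu (2014), Fujimori et al. (2021) and Kumar and Sarkar (2023), whose estimators do not use the structure of the dynamics. The closest model to ours is that of Guo, Wang and Yao (2016). For banded $A$ and $\Psi$, they band the sample covariance and obtain the spectral norm rate $\log(T/\log d)\sqrt{\log d/T}$, with the strength of dependence held fixed. Zheng and Cheng (2018) give minimax bounds for $A$ itself under linear restrictions. To our knowledge, neither the upper nor the lower bound in (1.2) was known for these classes.

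Section 2 sets out the model and Section 3 defines the estimator. Section 4 states and proves the main results, apart from the construction on the line, which is given in Section 5.

## 2 Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|i|$ for the maximum norm on $\mathbb Z^D$, and $\circ$ for the entrywise product. Fix integers $D\ge1$ and $b\ge2$, and a number $\kappa\ge8$. Constants $c,C,C_0$ depend only on these, and $C_0$ is taken sufficiently large. Coordinates are indexed by $V=\{1,\dots,N\}^D$, so $d=N^D$. A matrix $M$ is *local* if $M_{il}=0$ whenever $|i-l|>b$. We put $\Lambda=\log(dT)$.

### 2.1 Lattice Autoregressions

Let $h\ge16$, $0<\theta\le1/2$ and $2\le s\le d$. The class $\mathcal M$ consists of the stationary processes (1.1) with $A$ local and

$$\|A\|\le1-1/h,\qquad \kappa^{-1}I\preceq\Sigma\preceq\kappa I,\qquad \lambda_1(\Sigma)-\lambda_2(\Sigma)\ge\theta,\qquad\|u_1\|_0\le s. \tag{2.1}$$

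In the subclass $\mathcal M_{\rm loc}$, the matrix $\Psi$ is also local. The minimax risk over a class is $\mathfrak R=\inf_{\hat u}\sup\mathbb E\sin^2\angle(\hat u,u_1)$. Estimators may use the parameters of the class.

Let $\mathcal G(M)=\sum_{j\ge0}A^jM(A^\top)^j$. This inverts $M\mapsto M-AMA^\top$, and $\Sigma=\mathcal G(\Psi)$. Put $Q=\Psi+I/h$ and $\|x\|_Q^2=x^\top Qx$. Then $\|Q\|\le\kappa+1$. For a unit vector $x$, the vectors $x^{(j)}=(A^\top)^jx$ satisfy

$$\sum_j\|x^{(j)}\|^2\le h,\qquad\sum_j\|x^{(j)}\|_Q^2\le x^\top\Sigma x+1\le C. \tag{2.2}$$

### 2.2 Sparse PCA without Modelling the Dynamics

For a centered Gaussian vector $g$ with covariance $K$, Lemma 1 of Laurent and Massart (2000) gives, with probability at least $1-2e^{-z}$,

$$\big|\|g\|^2-\operatorname{tr}K\big|\le2\sqrt{z\|K\|\operatorname{tr}K}+2z\|K\|. \tag{2.3}$$

The stacked vector $(X_t)_t$ has covariance of norm at most $2\kappa h$. The unit sphere in $\mathbb R^k$ has a $1/4$-net of size at most $9^k$, which determines spectral norms within a factor of two (Vershynin, 2010). Hence the sample covariance of $k$ fixed coordinates over $n$ consecutive times has spectral error at most

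$$C(\sqrt x+x),\qquad x=h(k+z)/n, \tag{2.4}$$

with probability at least $1-2e^{-z}$. For independent vectors the factor $h$ is absent.

Lemma 4.3 of Wang, Han and Liu (2013a) is deterministic, and its proof applies to any symmetric matrix $S$. It says that a maximizer $\hat u$ of $v^\top Sv$ over $s$-sparse unit vectors satisfies

$$|\sin\angle(\hat u,u_1)|\le\frac2\theta\sup_{\|v\|=1,\ \|v\|_0\le2s}|v^\top(S-\Sigma)v|. \tag{2.5}$$

Take $S$ to be the sample covariance. A union bound over supports in (2.4), the bound $\sin^2\le1$, and integration in $z$ recover their rate:

$$\mathbb E\sin^2\angle(\hat u,u_1)\le \frac{Chs\log(ed/s)}{T\theta^2}. \tag{2.6}$$

## 3 PCA through the Lyapunov Equation

We estimate $A$ and $\Psi$ in overlapping windows and then solve for $\Sigma$. The map $\mathcal G$ can amplify errors by a factor $h$, so the estimates must be especially accurate in directions where $\|x\|_Q$ is small.

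**Windows.** Let $\operatorname{clip}$ denote truncation to $[0,1]$. Define a cutoff function on $\mathbb Z^D$ as follows.

- For $D=1$, let $\chi(i)=\operatorname{clip}(2-|i|/\ell)$ with $\ell=b\sqrt h$.
- For $D=2$, let $\chi(i)=\operatorname{clip}(2-\log|i|/\log\ell)$ with $\ell=bh^{1/8}$, and $\chi(0)=1$.
- For $D\ge3$, let $\chi(i)=\operatorname{clip}(2-|i|/b)$.

In each case $\chi(i)=1$ for $|i|\le b$. Let $m=\sum_i\chi(i)^2$ and $\mathcal E=\sum_{|i-l|\le b}(\chi(i)-\chi(l))^2$. Let $w$ be the number of points within distance $2b$ of the support of $\chi$. Then

$$m+h\mathcal E\le CR,\qquad w\le C\sqrt h\le CR,\qquad w\le Cm^2. \tag{3.1}$$

Indeed, for $D=1$ we have $m\asymp w\asymp\ell$ and $\mathcal E\le C/\ell$. For $D=2$ we have $\ell^2\le m\le w\le C\ell^4$ and
$$\mathcal E\le C(\log\ell)^{-2}\sum_{1\le|i|\le\ell^2}|i|^{-2}\le C/\log\ell.$$
For $D\ge3$ all three quantities are constants.

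For $p\in\mathbb Z^D$ put $\chi_p=\chi(\cdot-p)$. Let $W_p$ and $W_p^+$ be the sites of $V$ within distance $b$ and $2b$, respectively, of the support of $\chi_p$. At most $dw$ windows $W_p$ are nonempty. In each of them, locality of $A$ gives the regression

$$Y_t=BU_t+Z_t|_{W_p},\qquad Y_t=X_{t+1}|_{W_p},\quad U_t=X_t|_{W_p^+},\quad B=A_{W_p,W_p^+}.$$

**Step 1: local regression.** Let $J=\lceil4\kappa^2\log T\rceil$. Partition $\{1,\dots,T\}$ into consecutive intervals $I_1,\dots,I_J$ of lengths $T_k\ge\frac T8\max(k^{-2},J^{-1})$. Define

$$G_k=\frac1{T_k}\sum_{t\in I_k}U_tU_t^\top,\qquad\Pi_0=I,\qquad\Pi_k=\Big(I-\frac{G_k}{2\kappa}\Big)\Pi_{k-1},$$

$$\tilde B=\sum_{k=1}^J\frac1{2\kappa T_k}\sum_{t\in I_k}Y_tU_t^\top\Pi_{k-1},\qquad\tilde\Psi_p=\frac1T\sum_{t=1}^T(Y_t-\tilde BU_t)(Y_t-\tilde BU_t)^\top.$$

The weight on $Y_t$ depends only on the past, which avoids the bias of least squares. This device comes from Deshpande et al. (2018) and Jain et al. (2021).

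**Step 2: the transition matrix.** For $p\in V$, let column $p$ of $\hat A$ minimize

$$(\tilde Be_p-v)^\top(\tilde\Psi_p+I/h)^{-1}(\tilde Be_p-v)$$

over vectors $v$ supported on $S_p=\{i\in V:|i-p|\le b\}$. Here $\tilde B$ is computed in window $p$. As in the seemingly unrelated regressions of Zellner (1962), the other equations in the window help to cancel noise.

**Step 3: the noise covariance.** Let $K_p(i,l)=\frac12(\chi_p(i)^2+\chi_p(l)^2)$ if $|i-l|\le b$, and $K_p(i,l)=\chi_p(i)\chi_p(l)$ otherwise. This matrix vanishes outside $W_p\times W_p$. Set

$$\hat\Psi=m^{-1}\sum_pK_p\circ\tilde\Psi_p.$$

This is a taper written as an average of blocks, as in Cai, Zhang and Zhou (2010).

**Step 4: the eigenvector.** Let $\hat\Sigma$ solve $\hat\Sigma=\hat A\hat\Sigma\hat A^\top+\hat\Psi$, with $\hat\Sigma=I$ if there is no unique solution. Let $\hat u_1$ be its leading eigenvector.

The procedure runs in polynomial time and does not use $s$.

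## 4 Theoretical Properties

### 4.1 Main Results

The first result treats local noise.

**Theorem 4.1.** *Let $R$ be as in (1.2).*

*(a) For every $T\ge1$,*
$$\mathfrak R(\mathcal M_{\rm loc})\ge c\min\Big\{1,\frac{h\min(s,R)}{T\theta^2}\Big\}.$$
*This holds even if $\Psi$ and the support of $u_1$ are known.*

*(b) For every process in $\mathcal M_{\rm loc}$, if $T\ge C_0hR\Lambda^2$, then $\|\hat\Sigma-\Sigma\|^2\le ChR\Lambda/T$ with probability at least $1-1/T$. If $T\theta^2\ge C_0hR\Lambda^2$, then*
$$\mathbb E\sin^2\angle(\hat u_1,u_1)\le\frac{ChR}{T\theta^2}.$$

*In particular, $\mathfrak R(\mathcal M_{\rm loc})\asymp hR/(T\theta^2)$ when $s\ge R$ and $T\theta^2\ge C_0hR\Lambda^2$. By (b) and (2.6), the bound in (a) is always sharp within a factor $C\Lambda^2$.*

The second result shows that unrestricted noise removes the effect of dimension.

**Theorem 4.2.** *Assume $b\ge16$ if $D=1$, and let*
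$$\psi=\min\Big\{1,\frac{s+h\min(s,h)}{T\theta^2}\Big\}.$$
*Then $c(\log h)^{-\nu}\psi\le\mathfrak R(\mathcal M)\le C\Lambda^2\psi$, where $\nu=5,1,0$ for $D=1$, $D=2$ and $D\ge3$ respectively.*

**Remark 4.3.** The gain over (2.6) requires a different estimator. Take $A=\rho I$ with $\rho=1-1/h$, $\Sigma=I+\theta e_1e_1^\top$ and $s=d$. This model lies in $\mathcal M_{\rm loc}$. By the central limit theorem and the delta method, as $T\to\infty$ the estimator in (2.6) satisfies
$$T\sin^2\angle(\hat u,u_1)\Rightarrow\frac{1+\theta}{\theta^2}\,\frac{1+\rho^2}{1-\rho^2}\,\chi^2_{d-1},$$
and this limit has order $hs/\theta^2$.

**Remark 4.4.** We do not determine the exact logarithmic factors in Theorem 4.2, or in Theorem 4.1 outside the stated sharp regime. The case $D=1$, $b<16$ of Theorem 4.2 remains open.

### 4.2 Technical Proofs

We need three lemmas. The first produces hard instances, in which one slow mode is driven through many separate entries of $A$ and each entry is masked by the noise of faster modes. Put $a=1-2/h$ and $\gamma=1-a^2$. Then $a^2\ge3/4$ and $2/h\le\gamma\le4/h$.

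**Lemma 4.5.** *Let $P$ be a doubly stochastic $n\times n$ matrix, with $2n\le s$. Let $\Phi\succ0$ satisfy $\Phi\mathbf 1=(1+2\theta)\gamma\mathbf 1$. Suppose that $\Gamma=\sum_{j\ge0}a^{2j}P^j\Phi(P^\top)^j$ has eigenvalues in $[1/4,1]$ on $\mathbf 1^\perp$. Let $r$ be the average of $(\Phi^{-1})_{ii}$ over a nonempty set $\mathbb H$ of indices. Then for some $\tau>0$ the models*

$$A_\sigma=\begin{pmatrix}aP&\tau\gamma\operatorname{diag}(\sigma)\\0&aI\end{pmatrix},\qquad\Psi=\begin{pmatrix}\Phi&0\\0&\gamma I\end{pmatrix},\qquad\sigma\in\{\pm1\}^n,$$

*padded with i.i.d. $N(0,1)$ coordinates, satisfy (2.1). Their leading eigenvectors have a common support, and their minimax risk is at least*

$$c\,\frac{|\mathbb H|}n\min\Big\{1,\frac{h^2}{rT\theta^2}\Big\}.$$

*Proof.* Let $\tau\le\theta/8$. Then $\|A_\sigma\|\le a+\tau\gamma\le1-1/h$. Changing $\sigma$ only changes the signs of coordinates in the second block. For $\sigma=\mathbf 1$, the Lyapunov equation gives

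$$\Sigma=\begin{pmatrix}\Gamma+\Gamma'&\Xi\\\Xi^\top&I\end{pmatrix},\qquad\Xi=a\tau\gamma(I-a^2P)^{-1},$$

$$\Gamma'=\sum_ja^{2j}P^j\big\{\tau^2\gamma^2I+a\tau\gamma(P\Xi+\Xi^\top P^\top)\big\}(P^\top)^j.$$

Thus $\|\Xi\|\le\tau$ and $\|\Gamma'\|\le3\tau^2\le\tau$.

The plane spanned by $(\mathbf 1,0)$ and $(0,\mathbf 1)$ is invariant. On it $\Sigma$ acts as
$$\begin{pmatrix}1+\beta&a\tau\\a\tau&1\end{pmatrix},\qquad\beta\in[2\theta,3\theta].$$
On its complement the eigenvalues lie in $[1/4-2\tau,1+2\tau]$. Hence $\lambda_1\in[1+2\theta,3]$ and all other eigenvalues lie in $[1/8,1+\theta]$. The leading eigenvector is

$$u_\sigma=n^{-1/2}(\cos\phi\,\mathbf 1,\ \sin\phi\,\sigma),\qquad\tan2\phi=2a\tau/\beta.$$

This proves (2.1), and shows that $\sin2\phi\ge c\tau/\theta$.

Flipping $\sigma_i$ changes $\Sigma$ by at most $\sqrt8\,\tau$ in Frobenius norm. It also changes the conditional mean of coordinate $i$ by $2\tau\gamma$ times a variable of unit variance. By the chain rule, the Kullback–Leibler divergence between the two path laws is at most

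$$C\tau^2+2T\tau^2\gamma^2(\Phi^{-1})_{ii}.$$

Choose $\tau^2=c\min\{\theta^2,h^2/(rT)\}$ with $c$ small. The average of these bounds over $\mathbb H$ is then at most $1/2$. By Pinsker's and Jensen's inequalities, so is the average total variation distance.

We finish with Assouad's argument. With $v_0=n^{-1/2}(\mathbf 1,0)$,

$$\sin^2\angle(\hat u,u_\sigma)=\tfrac12\|\hat u\hat u^\top-u_\sigma u_\sigma^\top\|_F^2\ge\tfrac12\sum_{i\in\mathbb H}\Big(v_0^\top\hat u\hat u^\top e_{n+i}-\frac{\sigma_i\sin2\phi}{2\sqrt n}\Big)^2.$$

Under the uniform prior, any guess of the signs has error probability at least $1/4$ on average over $\mathbb H$. The Bayes risk is therefore at least $|\mathbb H|\sin^2(2\phi)/(32n)$. □

The next lemma controls the window estimates. Write $\Delta=\hat A-A$, and define

$$\zeta_p=\|Q_{W_p}^{-1/2}\Delta e_p\|,\qquad\eta_p=\|Q_{W_p}^{-1/2}(\tilde\Psi_p-\Psi_{W_p})Q_{W_p}^{-1/2}\|.$$

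A subscript $W_p$ denotes a principal submatrix, and we set $\zeta_p=0$ for $p\notin V$. The essential point is that $\zeta_p$ does not grow with the window size.

**Lemma 4.6.** *Let the process lie in $\mathcal M$. Let $\chi$ equal one on $\{|i|\le b\}$ and have $w\le C\sqrt h$. If $T/(hw\Lambda^2)$ exceeds a large constant, there is an event $\Omega$ of probability at least $1-1/T$ on which*
$$\max_p\zeta_p^2\le C\Lambda/T,\qquad\max_p\eta_p^2\le Cw\Lambda/T.$$
*Moreover, for each $p$,*
$$\mathbb E[\zeta_p^21_\Omega]\le C/T,\qquad\mathbb E[\eta_p^21_\Omega]\le Cw/T.$$

*Proof.* Let $\Omega_0$ be the event that $(2\kappa)^{-1}I\preceq G_k\preceq2\kappa I$ for all blocks and all windows. Each $T_k$ exceeds a large multiple of $h(w+\Lambda)$, so (2.4) gives $\mathbb P(\Omega_0^c)\le1/(2T)$. On $\Omega_0$ we have $\|\Pi_k\|\le q^k$ with $q=1-1/(4\kappa^2)$. In particular $\|\Pi_J\|\le1/T$.

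Fix a window $W=W_p$. Telescoping gives

$$\tilde B-B=\sum_k\frac1{2\kappa T_k}\sum_{t\in I_k}Z_t|_W\,U_t^\top\Pi_{k-1}-B\Pi_J.$$

Let $F=Q_W^{-1/2}(\tilde B-B)$ and fix unit vectors $x,y$. On $\Omega_0$, the last term contributes at most $\sqrt h/T\le T^{-1/2}$ to $|x^\top Fy|$. The first term contributes $\sum_t\xi_t\epsilon_t$, where

$$\xi_t=\frac{U_t^\top\Pi_{k-1}y}{2\kappa T_k}\quad(t\in I_k),\qquad\epsilon_t=x^\top Q_W^{-1/2}Z_t|_W.$$

Here $\xi_t$ is a function of $X_1,\dots,X_t$, while $\epsilon_t$ is independent of these and is Gaussian with variance at most one. Hence $\exp(\lambda\sum\xi_t\epsilon_t-\lambda^2\sum\xi_t^2/2)$ has mean at most one for every real $\lambda$. On $\Omega_0$,
$$\sum_t\xi_t^2\le\sum_kq^{2k-2}/T_k\le C/T.$$
Markov's inequality gives, for $z\ge1$,

$$\mathbb P\big(|x^\top Fy|>C\sqrt{z/T},\ \Omega_0\big)\le e^{-z}. \tag{4.1}$$

Let $F'$ be the error of the sample covariance of the independent vectors $Q_W^{-1/2}Z_t|_W$. For $p\in V$, let $f_0$ be the orthogonal projection of $Fe_p$ onto the deterministic subspace $\mathcal V=Q_W^{-1/2}\mathbb R^{S_p}$, which has dimension at most $(2b+1)^D$. Apply (4.1) on nets, and apply (2.4) to $F'$. For $1\le z\le T$, the bounds

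$$\|F\|+\|F'\|\le C\sqrt{(w+z)/T},\qquad\|f_0\|\le C\sqrt{z/T} \tag{4.2}$$

fail on $\Omega_0$ with probability at most $Ce^{-z}$. Let $\Omega\subset\Omega_0$ be the event that (4.2) holds in every window with $z=C\Lambda$. Then $\mathbb P(\Omega)\ge1-1/T$.

The whitened residual is $Q_W^{-1/2}Z_t|_W-FU_t$. On $\Omega$ we have $T^{-1}\sum U_tU_t^\top\preceq2\kappa I$, so Cauchy–Schwarz gives

$$\eta_p\le C(\|F\|+\|F'\|)\le1/4. \tag{4.3}$$

Put $M=Q_W^{1/2}(\tilde\Psi_p+I/h)^{-1}Q_W^{1/2}$, so that $\|M-I\|\le2\eta_p$. The vector $v=Q_W^{-1/2}\Delta e_p$ lies in $\mathcal V$, and the normal equations of Step 2 give $v^\top Mv=v^\top MFe_p$. Therefore

$$\zeta_p=\|v\|\le2\|f_0\|+4\eta_p\|F\|\le2\|f_0\|+CT^{-1/2}, \tag{4.4}$$

where we used $(w+\Lambda)^2\le CT$. The uniform bounds follow from (4.2)–(4.4). The moment bounds follow by integrating the tails in (4.2). □

The third lemma is where the geometry enters. It is a form of the IMS localization formula (Simon, 1983). Let $\chi_px$ denote the entrywise product, and define

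$$g_p(i)=\sum_{l:|l-i|\le b}(\chi_p(i)-\chi_p(l))^2,\qquad[x]_p^2=\|\chi_px\|_Q^2+\sum_{i\in V}g_p(i)x_i^2.$$

**Lemma 4.7.** *For a process in $\mathcal M_{\rm loc}$ and any $x$, we have $\sum_p[x]_p^2\le CR\|x\|_Q^2$. Moreover, for any matrix $M$ and vector $y$,*

$$\|\mathcal G(M\Delta^\top)y\|^2\le h\|M\|^2\sum_{j,p}\zeta_p^2\,[y^{(j)}]_p^2, \tag{4.5}$$

$$\|\mathcal G(\Delta M)y\|^2\le CR\sum_{j,p}\zeta_p^2\,(My^{(j)})_p^2, \tag{4.6}$$

$$\|\mathcal G(\hat\Psi-\Psi)y\|^2\le CRm^{-2}\sum_{j,p}\eta_p^2\,[y^{(j)}]_p^2. \tag{4.7}$$

*Proof.* Summing over $p\in\mathbb Z^D$ gives $\sum_pg_p(i)=\mathcal E$ and
$$\sum_p\chi_p(i)\chi_p(l)=m-\tfrac12\sum_p(\chi_p(i)-\chi_p(l))^2.$$
Since $Q$ is local with bounded entries, it follows that
$$\sum_p[x]_p^2\le m\|x\|_Q^2+C\mathcal E\|x\|^2.$$
Now use $\|x\|^2\le h\|x\|_Q^2$ and (3.1) to obtain the first claim.

The column $\Delta e_p$ is supported where $\chi_p=1$. Hence
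$$|x^\top\Delta e_p|=|(\chi_px)^\top\Delta e_p|\le\zeta_p[x]_p,$$
and consequently

$$\|\Delta^\top x\|^2\le\sum_p\zeta_p^2[x]_p^2,\qquad|x^\top\Delta y|^2\le CR\|x\|_Q^2\sum_p\zeta_p^2y_p^2. \tag{4.8}$$

Next, $\sum_pK_p(i,l)=m$ whenever $|i-l|\le b$. Locality of $\Psi$ therefore gives
$$\hat\Psi-\Psi=m^{-1}\sum_pK_p\circ(\tilde\Psi_p-\Psi_{W_p}).$$
The entries of $\tilde\Psi_p-\Psi_{W_p}$ are at most $C\eta_p$ in absolute value, and
$$K_p(i,l)=\chi_p(i)\chi_p(l)+\tfrac12(\chi_p(i)-\chi_p(l))^21_{\{|i-l|\le b\}}.$$
So the bilinear form of the $p$-th summand is bounded by $C\eta_p[x]_p[y]_p$. This yields

$$|x^\top(\hat\Psi-\Psi)y|^2\le CRm^{-2}\|x\|_Q^2\sum_p\eta_p^2[y]_p^2. \tag{4.9}$$

Finally, $x^\top\mathcal G(M')y=\sum_j(x^{(j)})^\top M'y^{(j)}$ for any matrix $M'$. Insert (4.8) or (4.9), apply Cauchy–Schwarz in $j$ together with (2.2), and maximize over unit $x$. □

*Proof of Theorem 4.1(a).* Let $I-P$ be $1/(4D)$ times the graph Laplacian of the grid $\{1,\dots,n_0\}^D$, and let $n=n_0^D$. The eigenvalues of $I-P$ are

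$$\mu_k=\frac1D\sum_{t=1}^D\sin^2\frac{\pi k_t}{2n_0}\ge\frac{\|k\|^2}{Dn_0^2},\qquad k\in\{0,\dots,n_0-1\}^D.$$

Hence $\sum_{k\ne0}\mu_k^{-1}$ is at most $Cn^2$, $Cn\log(2n)$ and $Cn$ for $D=1$, $D=2$ and $D\ge3$ respectively. Take the largest $n_0$ for which this sum is at most $h/16$ and $(2n_0)^D\le s$. If there is none, take $n_0=1$. Then $n\ge c\min(s,R)$, $2n\le s$ and $2n_0\le N$.

Let $\Phi=\frac12(I-P)+(1+2\theta)\gamma I$. The eigenvalues of $\Gamma$ on $\mathbf 1^\perp$ are

$$\frac{\mu_k/2+(1+2\theta)\gamma}{\gamma+a^2\mu_k(2-\mu_k)},\qquad k\neq0.$$

They lie in $[1/4,1]$, because $4\gamma\le16/h\le\mu_k\le1$ and $a^2\ge3/4$. Also $\operatorname{tr}\Phi^{-1}\le1/\gamma+h/8\le h$.

Place coordinate $i$ of the first block at site $2i$, and its partner in the second block at site $2i-e_1$. Then $A_\sigma$ and $\Psi$ are local. Apply Lemma 4.5 with $|\mathbb H|=n$ and $r\le h/n$. □

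*Proof of Theorem 4.1(b).* Let $\varepsilon^2=hR\Lambda/T$, which is small. For unit $y$, Lemma 4.7 and (2.2) give

$$\sum_{j,p}[y^{(j)}]_p^2\le CR,\qquad\sum_{j,p}(My^{(j)})_p^2\le h\|M\|^2. \tag{4.10}$$

Work on the event $\Omega$ of Lemma 4.6. By (4.5), (4.6) and (4.10), both $\mathcal G(M\Delta^\top)$ and $\mathcal G(\Delta M)$ have norm at most $C\varepsilon\|M\|$, for every $M$. By (4.7), together with $w\le Cm^2$ and $R\le h$, we have $\|\mathcal G(\hat\Psi-\Psi)\|\le C\varepsilon$. By (4.8), $\|\Delta\|\le C\varepsilon$.

The equation in Step 4 is equivalent to

$$\hat\Sigma=\mathcal G(\hat\Psi)+\mathcal G(\Delta\hat\Sigma\hat A^\top+A\hat\Sigma\Delta^\top).$$

The last term is a linear function of $\hat\Sigma$ with norm at most $C\varepsilon\le1/2$. So the solution is unique, hence symmetric, and $\|\hat\Sigma-\Sigma\|\le C\varepsilon$. This is the first claim. Substituting it back gives

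$$\hat\Sigma-\Sigma=\mathcal G(\hat\Psi-\Psi)+\mathcal G(\Delta\Sigma A^\top)+\mathcal G(A\Sigma\Delta^\top)+E,\qquad\|E\|^2\le C\varepsilon^4\le\frac{ChR}T.$$

Apply (4.5)–(4.7) to these three terms with $y=u_1$. The weights multiplying $\zeta_p^2$ and $\eta_p^2$ are now deterministic. The moment bounds of Lemma 4.6 and (4.10) therefore give

$$\mathbb E\big[\|(\hat\Sigma-\Sigma)u_1\|^21_\Omega\big]\le ChR/T.$$

If $T\theta^2\ge C_0hR\Lambda^2$, then $\|\hat\Sigma-\Sigma\|\le\theta/2$ on $\Omega$, so $\lambda_2(\hat\Sigma)\le\lambda_1(\Sigma)-\theta/2$. Project the identity $(\hat\Sigma-\lambda_1(\Sigma)I)u_1=(\hat\Sigma-\Sigma)u_1$ onto $\hat u_1^\perp$ to obtain
$$|\sin\angle(\hat u_1,u_1)|\le2\|(\hat\Sigma-\Sigma)u_1\|/\theta.$$
The event $\Omega^c$ adds at most $1/T$ to the risk. □

*Proof of Theorem 4.2.* For the lower bound, first take $A=0$ and $\Sigma=I+\theta uu^\top$, with $u$ supported on $s$ given coordinates. The minimax risk of this i.i.d. model is at least $c\min\{1,(s-1)/(T\theta^2)\}$ (Cai, Ma and Wu, 2013). The term $h\min(s,h)$, with the stated logarithmic factor, comes from Theorem 4.1(a) when $D\ge2$ and from Proposition 5.1 below when $D=1$.

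For the upper bound, in view of (2.6) it suffices to attain risk $C(s+h^2)\Lambda^2/(T\theta^2)$. We may assume $T\ge C_0(s+h^2)\Lambda^2$. Let $n=\lfloor T/3\rfloor$, and use only the first $n$ and the last $n$ transitions. By the Markov property, the mutual information between these two segments equals that between their nearest endpoints. It is therefore at most $d\kappa^2e^{-2T/(3h)}\le T^{-2}$. By Pinsker's inequality, treating the segments as independent changes the risk by at most $1/T$.

Compute $\hat A$ from the first segment with $\chi(i)=\operatorname{clip}(2-|i|/b)$. Since $\Delta$ is local, Lemma 4.6 gives
$$\|\Delta\|\le C\sqrt{\Lambda/T}\le1/(2h)$$
with probability at least $1-1/n$. Condition on such an $\hat A$. Let $\check\Psi$ be the sample covariance of $X_{t+1}-\hat AX_t$ over the last segment, and let $\check\Sigma=\sum_j\hat A^j\check\Psi(\hat A^\top)^j$.

For a fixed unit vector $v$, put $M=\sum_j(\hat A^\top)^jvv^\top\hat A^j$. Then $\operatorname{tr}M\le2h$ and

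$$v^\top\check\Sigma v=\frac1n\sum_t\|M^{1/2}Z_t-M^{1/2}\Delta X_t\|^2.$$

Since $v^\top\Sigma v=\operatorname{tr}\{M(\Sigma-\hat A\Sigma\hat A^\top)\}$, we have $|\operatorname{tr}(M\Psi)-v^\top\Sigma v|\le Ch\|\Delta\|$.

The stacked vector $(M^{1/2}Z_t)_t$ has covariance with trace $n\operatorname{tr}(M\Psi)$ and norm at most $C$. The stacked vector $(M^{1/2}\Delta X_t)_t$ has covariance with trace at most $Cnh\|\Delta\|^2$ and norm at most $Ch^2\|\Delta\|^2$. Apply (2.3) to each, and bound the cross term by Cauchy–Schwarz. For $z\le n$,

$$|v^\top(\check\Sigma-\Sigma)v|\le C\big(\sqrt{z/T}+h\|\Delta\|\big)$$

with probability at least $1-4e^{-z}$. Take $z=Cs\Lambda$ and a union bound over nets of $2s$-sparse vectors. Then (2.5) with $S=\check\Sigma$ gives the required risk. □

## 5 An Example on the Line

On the line, the proof of Theorem 4.1(a) stops at $n\asymp\sqrt h$, because diffusion needs time $\ell^2$ to smooth out a disturbance of length $\ell$. We now replace diffusion by a chain of delay lines, and use nonlocal noise to mask the entries of $A$.

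**Proposition 5.1.** *If $D=1$ and $b\ge16$, then*
$$\mathfrak R(\mathcal M)\ge\frac c{\log^5h}\min\Big\{1,\frac{h\min(s,h)}{T\theta^2}\Big\}.$$

*Proof.* **The transition matrix.** Take $2^L$ junctions on a ring, indexed modulo $2^L$. For $1\le i\le2^L$, let $\ell_i$ be the largest power of two dividing $i$. *Cell* $i$ consists of two directed paths from junction $i-1$ to junction $i$, with $\ell_i$ and $2\ell_i$ arcs. The total number of arcs is $n=3(L+2)2^{L-1}$. Choose the largest $L\ge1$ with $2n\le\min(s,h)$. If there is none, then $\min(s,h)<18$ and Theorem 4.1(a) suffices.

The arcs are our coordinates. Let $(P^\top x)(e)$ be the average of $x$ over the one or two arcs entering the tail of $e$. Then $P$ is doubly stochastic and irreducible. It is aperiodic because $\ell_1=1$.

Within each cell, list two arcs of the long path and then one arc of the short path, repeatedly. Arcs linked by $P$ are then within cyclic distance 4. Folding the ring onto a line at most doubles distances. Interleaving the second block of Lemma 4.5 doubles them again. So $A_\sigma$ is local for $b\ge16$.

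If $\alpha,\beta$ are the values of $x$ on the two arcs entering junction $i$, write $\bar x(i)=(\alpha+\beta)/2$ and $\mathcal D_i(x)=(\alpha-\beta)^2/2$. Put

$$\mathcal D=\sum_i\mathcal D_i,\qquad\mathcal T(x)=\sum_{i=1}^{2^L-1}\big(\bar x(i)-\bar x(i-\ell_i)\big)^2.$$

Then $\|x\|^2-\|P^\top x\|^2=\mathcal D(x)$.

**An energy bound.** We claim that for $x\perp\mathbf 1$ and $x_j=(P^\top)^jx$,

$$\sum_{j\ge0}\mathcal T(x_j)\le C_1L^3\|x\|^2, \tag{5.1}$$

with an absolute constant $C_1$. Note that $x_j\to0$ geometrically.

Fix $1\le i<2^L$, and let $\mathcal S$ be the union of cells $i-\ell_i+1,\dots,i$. The values on $\mathcal S$ form a linear system with input $f(j)=\bar x_j(i-\ell_i)$ and output $g(j)=\bar x_j(i)$. Let $\|\cdot\|_{\mathcal S}$ and $\mathcal D_{\mathcal S}$ denote the norm and the sum restricted to these cells. Every trajectory of this system satisfies

$$\|x_{j+1}\|_{\mathcal S}^2-\|x_j\|_{\mathcal S}^2=2f(j)^2-2g(j)^2-\mathcal D_{\mathcal S}(x_j). \tag{5.2}$$

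Its transfer function at frequency $\omega\in[-\pi,\pi]$ is

$$H(\omega)=\prod_{k=i-\ell_i+1}^i\frac{z^{\ell_k}+z^{2\ell_k}}2,\qquad z=e^{\sqrt{-1}\,\omega}.$$

The lengths $\ell_k$ in this product sum to at most $L\ell_i$, so $|1-H|\le CL\min(1,\ell_i|\omega|)$. They also include every power of two $\ell\le\ell_i$. Taking the largest such $\ell$ with $\ell|\omega|\le\pi$ gives
$$1-|H|^2\ge\sin^2(\ell\omega/2)\ge c\min(1,\ell_i|\omega|)^2.$$
Therefore

$$|1-H|^2\le CL^2(1-|H|^2). \tag{5.3}$$

Split the trajectory on $\mathcal S$ as $x'_j+x''_j$, with outputs $g'$ and $g''$. The first part has input $f$ and zero initial state, and the second has zero input. Summing (5.2) for the second part gives
$$2\|g''\|^2+\sum_j\mathcal D_{\mathcal S}(x_j'')\le\|x\|_{\mathcal S}^2.$$
For the first part, Parseval's identity, (5.3) and (5.2) give
$$\|f-g'\|^2\le CL^2(\|f\|^2-\|g'\|^2)\le CL^2\sum_j\mathcal D_{\mathcal S}(x_j').$$
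Since $\mathcal D_{\mathcal S}(x'_j)\le2\mathcal D_{\mathcal S}(x_j)+2\mathcal D_{\mathcal S}(x''_j)$, we obtain

$$\|f-g\|^2\le CL^2\Big(\|x\|_{\mathcal S}^2+\sum_j\mathcal D_{\mathcal S}(x_j)\Big).$$

Segments with the same $\ell_i$ are disjoint, so each cell lies in at most $L$ segments. Summing over $i$ and using $\sum_j\mathcal D(x_j)\le\|x\|^2$ proves (5.1).

**The noise.** Define a symmetric matrix $\Phi$ by $\Phi\mathbf 1=(1+2\theta)\gamma\mathbf 1$ and, for $x\perp\mathbf 1$,

$$2x^\top\Phi x=\gamma\|x\|^2+a^2\mathcal D(x)+\frac{\mathcal T(x)}{C_1L^3}. \tag{5.4}$$

The first two terms sum to $\|x\|^2-a^2\|P^\top x\|^2$, which telescopes in the series for $\Gamma$. With (5.1), this shows that $\Gamma$ has eigenvalues in $[1/2,1]$ on $\mathbf 1^\perp$. Adding a constant to $x$ changes neither $\mathcal D$ nor $\mathcal T$, so (5.4) holds with "$\ge$" for all $x$.

Let $\mathbb H$ contain one arc entering each junction. Repeating the step $i\mapsto i-\ell_i$ reaches junction $0$ in at most $L$ steps. So for $e,e'\in\mathbb H$, Cauchy–Schwarz gives

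$$(x(e)-x(e'))^2\le(2L+2)\big(\mathcal D(x)+\mathcal T(x)\big)\le CL^4\,x^\top\Phi x.$$

Averaging over $e'$ yields
$$x(e)^2\le CL^4x^\top\Phi x+2^{1-L}\|x\|^2\le C(L^4+h2^{-L})\,x^\top\Phi x.$$
Since $(\Phi^{-1})_{ee}=\max_{x\ne0}x(e)^2/x^\top\Phi x$ and $2^L\ge c\min(s,h)/L$, we have $r\le CL^4h/\min(s,h)$. Finally, $|\mathbb H|/n\ge c/L$ and $L\le C\log h$. Lemma 4.5 completes the proof. □
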